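# Exact Limits of Over-the-Air Mean Estimation with Temporal Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a server can estimate the mean of vectors held by $n$ nodes whose transmissions add up on a shared Gaussian channel. Lattice codes convey a sum over this channel at rate $\frac12\log(P+\frac1n)$, where $P$ is the signal-to-noise ratio of each node. The cut-set bound allows $\frac12\log(P+1)$. This gap has accompanied over-the-air computation since 2007. We prove that the lattice rate is exactly optimal among all codes, for every $n\ge2$ and every $P\ge30$ (about 15 dB). We also prove that the cut-set bound is not attained at any $P>0$. For $P\ge 30$, we deduce the capacity for computing modulo sums and the optimal error for estimating the mean of independent Gaussian vectors at integer bandwidth ratios. We also obtain the optimal error for arbitrary vectors when the server holds a prediction of their mean from earlier rounds. The proofs replace the channel noise by noise that is correlated with the nodes' signals but looks unchanged to the server.

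## 1 Introduction

Federated learning, distributed power iteration and sensor fusion all require a server to average high-dimensional vectors over a limited uplink. The average is usually needed again and again, and it changes slowly. The server therefore begins each round with a good prediction of the answer.

Jhunjhunwala et al. [1] showed that such correlations can be used at the server alone, with no memory at the nodes. Their temporal estimator stores one vector per node. A cheaper variant stores only the previous mean, but its error has a floor, and they left the trade-off between storage and error open. This raises a basic question. Given only a prediction of the mean, how much can any scheme improve it with a given amount of communication?

We answer this question for a shared wireless uplink. Whereas [1] counts the coordinates sent over separate links, we count uses of a channel that adds the nodes' signals. This is the standard model of over-the-air aggregation [2, 3]. Nazer and Gastpar [4] gave a lattice scheme that divides the squared error by $P+\frac1n$ for each channel use per coordinate. The cut-set bound leaves room for a factor of $P+1$. The same discrepancy is the familiar "missing half" in the rate $\frac12\log(\frac12+P)$ of physical-layer network coding [5, 6] and compute-and-forward [7]. We show that this loss is unavoidable.

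### 1.1 Main Contributions

Our lower bounds allow arbitrary nonlinear encoders, any block length, and unlimited shared randomness and computation.

1. *An exact converse.* In Section 3 we prove a sharp inequality for the information that the channel can convey about a function of independent data (Theorem 1). It shows that the computation capacity is $\frac12\log(P+\frac1n)$ for $P\ge30$.
2. *A gap at every signal-to-noise ratio.* For all $P>0$, we improve the cut-set bound by an explicit amount that does not depend on $n$ (Theorem 2).
3. *Optimal mean estimation.* In Section 4 we determine the optimal error, including its constant, for Gaussian vectors (Theorem 3) and for arbitrary vectors with a temporal prediction (Theorem 4). Both results concern $P\ge30$, integer bandwidth ratios and large dimension.

The converses are the new part. The matching schemes are due to earlier work.

### 1.2 Related Work

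Mean estimation over separate rate-limited links is studied in [8], and with side information at the server in [1, 9]. Using algebraic codes to convey a sum without its summands goes back to Körner and Marton [10], and to Krithivasan and Pradhan [11] for Gaussian sources.

The closest work is that of Nazer and Gastpar [4]. They showed that uncoded transmission is optimal for a Gaussian sum at one channel use per coordinate. For larger bandwidths they gave a scheme based on the modulo-lattice modulation of Kochman and Zamir [12], without a matching converse. Related schemes handle correlated sources [13] and federated learning [3]. For discrete messages, the lattice rate was obtained in [5, 6, 7]. Converses are known for particular random code ensembles [14]. To our knowledge, the cut-set bound was the best converse for unrestricted computation codes on this channel.

Our argument uses several known tools. Changing a joint law while preserving the marginals that determine performance is Sato's idea [15]. We also use an inequality of Haussler and Opper [16] and Talagrand's transportation inequality [17]. Polyanskiy and Wu [18] applied the latter to converses for the Gaussian interference channel.

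## 2 Problem Formulation

**System Model and Notation.** There are $n\ge2$ nodes. Node $i$ holds $\mathbf x_i\in\mathbb R^d$, and the server wants $\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i$. All parties share a random variable $\Omega$ that is independent of the data. Node $i$ maps its data, its private randomness and $\Omega$ to a signal $X_i\in\mathbb R^N$. The server receives

$$Y=T+Z,\qquad T=\sum_{i=1}^nX_i,\qquad \mathbb E\|X_i\|^2\le NP,\tag{1}$$

where $Z\sim\mathcal N(0,I_N)$ is independent noise. There is no feedback during the transmission. For non-random data, the power constraint must hold for every input. We call $\ell=N/d$ the bandwidth ratio. Logarithms are natural, and all spaces are standard Borel.

**Estimation Error Metric.** We use the mean squared error (MSE). To model temporal correlation, we give the server a prediction $\mathbf b$ with $\|\bar{\mathbf x}-\mathbf b\|\le\rho$. The nodes know $\rho$ but not $\mathbf b$. The individual vectors are unrestricted. The optimal relative error is

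$$\mathcal E(d,N)=\inf_{\text{schemes}}\ \sup_{\|\bar{\mathbf x}-\mathbf b\|\le\rho}\ \frac{\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2}{\rho^2}.$$

By scaling, it does not depend on $\rho$.

**The Aggregation Rate.** All our converses follow from bounds on one quantity. Let $W_i$ consist of the data and private randomness of node $i$, and let $W_{-i}=(W_j)_{j\ne i}$. Assume that $W_1,\dots,W_n$ are independent given $\Omega$. Let $S$ be any function of $(W_1,\dots,W_n,\Omega)$ with $I(S;W_{-i}\mid\Omega)<\infty$ for all $i$. Define

$$R=\frac1N\Big[I(S;Y\mid\Omega)-\frac1n\sum_{i=1}^nI(S;W_{-i}\mid\Omega)\Big].\tag{2}$$

This compares what the server learns about $S$ with what $n-1$ of the nodes already know. The following standard bound is our baseline. All proofs are in Appendix A.

**Lemma 1 (Cut-Set Bound).** *Every scheme satisfies $R\le\frac12\log(1+P)$.*

## 3 Improving the Cut-Set Bound by Correlating the Noise

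The information $I(S;Y\mid\Omega)$ depends only on the joint law of $S$, $Y$ and $\Omega$. We may therefore replace $Y$ by any $Y'$ that preserves this law before applying the cut-set argument.

For intuition, take $n=2$, let $X_1,X_2$ be Gaussian, and let $S$ be a function of $T$. The difference $X_1-X_2$ is independent of $T$. Hence

$$Z'=-\frac{X_1-X_2}{2P}+\sqrt{1-\frac1{2P}}\;Z$$

is standard Gaussian and independent of $(S,T)$. The server performs equally well on $T+Z'$ and on $T+Z$. However, $Z'$ cancels part of $X_1$. Once $X_2$ is revealed, the signal-to-noise ratio of $X_1$ is $P-\frac12$, and the cut-set argument gives $\frac12\log(P+\frac12)$.

Our main result extends this conclusion to every code.

**Theorem 1 (Exact Aggregation Rate).** *Let $n\ge2$ and $P\ge30$. For every $N$, every scheme and every $S$ as in (2),*

$$R\le\frac12\log\Big(P+\frac1n\Big).\tag{3}$$

Equality holds when $W_i=X_i\sim\mathcal N(0,PI_N)$ and $S=T$.

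**Handling arbitrary codes.** There are two obstacles. First, the exact value of $T$ may determine every $X_i$, leaving nothing to correlate with the noise. We therefore condition on a coarse description of $T$. The information saved by coarsening pays for the error it introduces.

Second, the signals need not be Gaussian given this description. We repair the noise by optimal transport, at a cost proportional to their squared distance from Gaussian. The same distance creates slack in the maximum-entropy step of the cut-set argument. For $P\ge30$ the slack covers the cost, so (3) has no error term.

A smaller change of noise works at every power.

**Theorem 2 (Strict Gap to the Cut-Set Bound).** *For all $n\ge2$ and $P>0$, every scheme satisfies*

$$R\le\frac12\log(1+P)-\frac{P^3}{32(1+P)^5}.$$

**Computing modulo sums.** Suppose the nodes hold independent uniform elements of a finite abelian group $\mathbb G$, and the server must recover their sum. The computation capacity is the supremum of the rates $\frac1N\log|\mathbb G|$ achievable with vanishing error probability. The group may be chosen freely for each $N$.

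**Corollary 1 (Computation Capacity).** *For $P\ge30$, the computation capacity is $\frac12\log(P+\frac1n)$. For every $P>0$, it is strictly less than $\frac12\log(1+P)$.*

## 4 Optimal Mean Estimation with Temporal Correlations

**Refining a Prediction.** In the scheme of [4, 12], each node sends its scaled vector modulo a lattice. The server uses its prediction to undo the reduction of the sum. We need the following worst-case form of this known construction.

**Lemma 2 (One Refinement Step).** *Let $(P+\frac1n)^{-1}<\kappa<1$. There is a scheme with $N=d$ such that, whenever $\|\bar{\mathbf x}-\mathbf b\|\le\rho$, its output satisfies $\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le\kappa\rho^2$ with probability $1-o(1)$ as $d\to\infty$. The convergence is uniform in the inputs.*

Without a prediction, one can create it by uncoded transmission and then refine it. Theorem 1 shows that this scheme of Nazer and Gastpar is optimal.

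**Theorem 3 (Gaussian Estimation Error).** *Let $P\ge30$, and let the $\mathbf x_i\sim\mathcal N(0,I_d)$ be independent. For all $d$ and $N$, every scheme satisfies*

$$\frac1d\,\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\ge\frac1{n^2}\Big(P+\frac1n\Big)^{-N/d}.$$

*If $N/d$ is a fixed positive integer, this bound is attained in the limit $d\to\infty$.*

**Theorem 4 (Temporal Estimation Error).** *Let $P\ge30$. For every positive integer $\ell$,*

$$\lim_{d\to\infty}\mathcal E(d,\ell d)=\Big(P+\frac1n\Big)^{-\ell}.$$

*For every real $\ell>0$, the right side is a lower bound on $\liminf_d\mathcal E(d,\lfloor\ell d\rfloor)$.*

**Storage Cost at the Server.** Suppose the mean moves by at most a known amount $\tau_t$ between rounds $t$ and $t+1$. The server can use its last estimate as the next prediction. Applying Lemma 2 $\ell$ times per round gives the error radii

$$\rho_{t+1}=\kappa^{\ell/2}(\rho_t+\tau_t).$$

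These hold with probability $1-o(1)$ over any fixed number of rounds. The server keeps one vector between rounds, and the nodes keep none.

**Comparison with Rand-$k$-Temporal.** With a single stored vector $\mathbf b$, the estimator of [1] has MSE

$$\frac1{n^2}\Big(\frac dk-1\Big)\sum_i\|\mathbf x_i-\mathbf b\|^2.$$

For heterogeneous vectors this stays positive even when $\mathbf b=\bar{\mathbf x}$. In our channel model, the optimal error depends only on the accuracy of the predicted mean. On the other hand, the estimator of [1] is computationally cheap, whereas the scheme in Lemma 2 uses exhaustive search.

## 5 Conclusion

We showed that lattice coding is exactly optimal for conveying a sum over a Gaussian channel when $P\ge30$, and that the cut-set bound is never tight. This determines how much a temporal prediction of the mean can be improved with a given integer bandwidth ratio.

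The threshold 30 is not optimized, but some threshold is necessary. Decoding all messages achieves the rate $\frac1{2n}\log(1+nP)$, which beats the lattice rate at small $P$. We have not determined the capacity for $P<30$, or the optimal error at non-integer bandwidth ratios. Channels with feedback and spatially correlated priors are also left open.

## A Proof of Theoretical Results

### A.1 Preliminaries and Proof of Lemma 1

In A.1–A.3, all laws, conditional expectations and independence statements are understood given $\Omega$. Entropies, mutual informations and divergences are averaged over $\Omega$ and divided by $N$. For random vectors we write

$$\langle\xi,\xi'\rangle=\frac1N\mathbb E[\xi^{\mathsf T}\xi'],\qquad |\xi|^2=\langle\xi,\xi\rangle,$$

where the expectation also averages over $\Omega$. Let $W=(W_1,\dots,W_n)$.

We make three reductions, none of which decreases $R$.

- Subtract $\mathbb E[X_i\mid\Omega]$ from each signal.
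- Relabel the nodes by a uniformly random permutation, and include it in $\Omega$. All averaged quantities are then symmetric in the nodes.
- Scale the signals up by a common factor so that $|X_i|^2=P$. The old output is a degraded version of the new one. If the signals vanish, then $R\le0$ and all our bounds hold.

Thus the $X_i$ are centered and independent, $|T|^2=nP$, and

$$R=I(S;Y)-A,\qquad A=I(S;W_{-i})\ \text{ for every } i.$$

**Replicas.** Fix a node $k$ and a random variable $C$ jointly distributed with $W$. We call $C$ a *context*. Form a *replica* $\tilde W$ by keeping $\tilde W_k=W_k$ and drawing fresh independent copies of all other $W_j$. A tilde marks quantities computed from the replica. Put $K=(C,\tilde W_{-k})$.

**Lemma 3 (Change of Output).** *If $(\tilde S,Y')$ has the same law as $(S,Y)$, then*

$$R\le I(W_k;C)+h(Y'\mid K)-h(Y'\mid C,\tilde W).$$

*Proof.* We have

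$$I(S;Y)=I(\tilde S;Y')\le I(\tilde S;K)+I(\tilde S;Y'\mid K).$$

The first term equals $A+I(\tilde S;C\mid\tilde W_{-k})$, which is at most $A+I(W_k;C)$. The second is at most $I(W_k;Y'\mid K)$. ∎

Taking $Y'=\tilde T+Z$ with independent noise, the Gaussian maximum-entropy bound gives

$$R\le I(W_k;C)+\tfrac12\log\big(1+|X_k-\mathbb E[X_k\mid C]|^2\big).\tag{4}$$

A constant $C$ gives Lemma 1. ∎

### A.2 Proof of Theorem 1

#### A coarse description of the sum

**Lemma 4.** *There is a vector $T^\circ$, drawn given $(S,T)$, such that*

$$I(T;T^\circ\mid S)+\tfrac18|T-T^\circ|^2\le I(T;Y\mid S).$$

*Proof.* Condition on $S$, and omit the normalization by $N$. Let $\mu$ be the law of $T$, let $p_t$ be the density of $\mathcal N(t,I)$, and let $\bar p=\int p_t\,\mu(dt)$. Put

$$B(t,t')=\int\sqrt{p_tp_{t'}}=e^{-\|t-t'\|^2/8},\qquad b(t)=\int B(t,t')\,\mu(dt').$$

We first reprove the bound $I(T;Y)\ge-\mathbb E\log b(T)$ of [16]. By Cauchy–Schwarz,

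$$\left(\mathbb E\sqrt{\frac{\bar p(Y)}{p_T(Y)\,b(T)}}\right)^2
\le\int\left(\int\sqrt{\frac{p_t(y)}{b(t)}}\,\mu(dt)\right)^2dy
=\iint\frac{B(t,t')}{\sqrt{b(t)b(t')}}\,\mu(dt)\mu(dt').$$

The right side is at most 1, because $(bb')^{-1/2}\le\frac12(1/b+1/b')$. Jensen's inequality now gives the bound.

Draw $T^\circ$ from the kernel $B(T,t')\mu(dt')/b(T)$. Its average divergence from $\mu$ is

$$-\mathbb E\log b(T)-\tfrac18\mathbb E\|T-T^\circ\|^2.$$

This divergence is at least $I(T;T^\circ)$, which proves the lemma. ∎

Define

$$L=(S,T^\circ),\qquad M=\mathbb E[T\mid L],\qquad e=T-M,\qquad m=|e|^2.$$

Since $m\le|T-T^\circ|^2$, Lemma 4 gives

$$f:=I(T;Y\mid S)-I(T;T^\circ\mid S)\ge m/8.\tag{5}$$

Also $\langle T,e\rangle=m$, so symmetry gives $\langle X_j,e\rangle=m/n$ for every $j$.

#### The contexts

For $k=2,\dots,n$, set

$$C_k=(L,W_{k+1},\dots,W_n),\qquad
\nu_k=X_k-\frac1k\Big(M-\sum_{j>k}X_j\Big),\qquad
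v_k=\Big(1-\frac1k\Big)P.$$

Note that $X_k-\nu_k$ is a function of $C_k$. By independence and the chain rule,

$$\sum_{k=2}^nI(W_k;C_k)=I(W_{-1};L)\le A+I(T;T^\circ\mid S)\le\tfrac12\log(1+nP)-R.\tag{6}$$

The last step uses $f\ge0$ and $I(T;Y\mid S)=I(T;Y)-I(S;Y)$.

#### Distance from Gaussian

For a vector $\xi$, a context $C$ and a number $v>0$, define

$$\mathcal G_v(\xi\mid C)=\min|\xi+\sqrt v\,\Xi-G|^2.$$

The minimum is over couplings in which $\Xi\sim\mathcal N(0,I)$ is independent of $(\xi,C)$, and $G\sim\mathcal N(0,2vI)$ is independent of $C$. This is an averaged squared Wasserstein distance, and optimal couplings exist.

We always draw $(\Xi,G)$ given $(\xi,C)$ using fresh randomness. Then $\Xi$ is independent of all previously constructed variables. Put

$$\eta_0=\frac{\mathcal G_P(X_1)}P,\qquad
\eta_1=\frac{\mathcal G_{v_n}(X_1-M/n\mid L)}P,\qquad
\eta=\max(\eta_0,\eta_1).$$

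By symmetry, any other node gives the same values.

**Lemma 5.** $\displaystyle (n-1)\eta_1\le\sum_{k=2}^n\frac{\mathcal G_{v_k}(\nu_k\mid C_k)}{v_k}.$

*Proof.* Draw optimal pairs $(\Xi_k,G_k)$ for the terms on the right. The $\Xi_k$ are independent of each other and of $(W,L)$. The pairs with index greater than $k$ are generated from $C_k$ and fresh randomness. Hence $G_k$ is independent of $(L,G_{k+1},\dots,G_n)$, so $L,G_2,\dots,G_n$ are mutually independent.

Let $X_1'=X_1-e$, and let $X_j'=X_j$ for $j\ge2$. Then $\sum_jX_j'=M$ and $\nu_k=X_k'-\frac1k\sum_{j\le k}X_j'$. Write

$$\sqrt{P/v_k}\,\nu_k=\sum_jo_{kj}X_j'.$$

The coefficient vectors $o_2,\dots,o_n$ form an orthonormal basis of the vectors in $\mathbb R^n$ with zero sum. Therefore

$$X_j'-M/n=\sum_ko_{kj}\sqrt{P/v_k}\,\nu_k,\qquad \sum_ko_{kj}^2=1-\frac1n.$$

Apply the same linear combination to the $\sqrt{v_k}\,\Xi_k$ and to the $G_k$. For each $j$, this gives an admissible coupling for $\mathcal G_{v_n}(X_j'-M/n\mid L)$. By orthonormality, the $n$ squared errors sum to $P\sum_k\mathcal G_{v_k}(\nu_k\mid C_k)/v_k$. Each term with $j\ge2$ is at least $P\eta_1$. ∎

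#### The main estimate

Let $\beta=1+\frac1{nP}$.

**Lemma 6.** *Let $P\ge30$ and $2\le k\le n$. Let $(C,\nu,v)$ be either $(C_k,\nu_k,v_k)$ or $(\text{constant},X_k,P)$. Then*

$$R\le I(W_k;C)+\frac12\log(\beta v)+\frac1{12}\left(\eta-\frac{\mathcal G_v(\nu\mid C)}v\right).\tag{7}$$

*Proof.* Set $\theta=1/k$ in the first case and $\theta=0$ in the second. In both cases,

$$\nu=X_k-\theta(X_1+\dots+X_k-e),\qquad v=(1-\theta)P\ge15.$$

Introduce the constants

$$u=nP-v,\qquad c=\frac u{nP},\qquad w=cv,\qquad r=1-\frac cv=\beta-\frac1v,\qquad \sigma^2=\beta rv.$$

They satisfy $0<c<1$, $\frac{14}{15}\le r<1$ and $\beta\le\frac{61}{60}$.

Form the replica for node $k$. Draw $\tilde T^\circ$ with fresh randomness, which defines $\tilde L$, $\tilde M$ and $\tilde e$. Put

$$U=\tilde T-\nu,\qquad \omega=c\tilde M-U.$$

The vector $U$ is a function of $K=(C,\tilde W_{-k})$.

*Step 1: second moments.* Given $W_k$, the errors $e$ and $\tilde e$ are independent and identically distributed. Thus

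$$\langle e,\tilde e\rangle=\big|\mathbb E[e\mid W_k]\big|^2\in[0,m].$$

For $j\ne k$, the original $X_j$ is independent of the replica. Using $\langle X_j,e\rangle=m/n$, we get

$$|\nu|^2=v+\theta^2m,\qquad
\langle\tilde T,\nu\rangle=v+\frac{\theta m}n,\qquad
\langle\tilde e,\nu\rangle=\frac{(1-\theta)m}n+\theta\langle e,\tilde e\rangle.$$

It follows that $\langle\tilde M,U\rangle=u+a_1$ and $|U|^2=u+a_2$, where

$$a_1=-m+\frac{(1-2\theta)m}n+\theta\langle e,\tilde e\rangle\in[-m,0],\qquad
a_2=\Big(\theta^2-\frac{2\theta}n\Big)m\in\Big[-\frac m4,\frac m4\Big].$$

Since $|\tilde M|^2=nP-m$, we also have

$$|\omega|^2=w-c^2m-2ca_1+a_2.\tag{8}$$

*Step 2: $\omega$ is close to Gaussian.* Expanding its definition gives

$$\omega=(1-\theta)\Big(X_k-\frac{\tilde M}n\Big)-\theta\sum_{j<k}X_j+(\theta e-\tilde e).$$

Use the coupling that defines $\eta_1$ for the first term. Use independent couplings that define $\eta_0$ for the $X_j$ with $j<k$. The variance parameters add up to

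$$(1-\theta)^2v_n+\theta(1-\theta)P=w.$$

The coupling errors are independent and centered. Their combination therefore has squared norm at most

$$(1-\theta)^2P\eta_1+\theta(1-\theta)P\eta_0\le v\eta.$$

Moreover, $|\theta e-\tilde e|^2\le5m/4$. Hence

$$E:=\frac{\mathcal G_w(\omega\mid\tilde L)}v\le2\eta+\frac{5m}{2v}\le2\eta+\frac m6.\tag{9}$$

*Step 3: the new output.* Let $(\Xi,G)$ attain $\mathcal G_w(\omega\mid\tilde L)$, and write $\zeta=\omega+\sqrt w\,\Xi-G$. Thus $|\zeta|^2=vE$. With a fresh standard Gaussian $\Xi'$, define

$$Z'=-\frac{G+\sqrt{v^2-2w}\,\Xi'}v=-\frac\omega v+\sqrt r\,\Xi''+\frac\zeta v.\tag{10}$$

Here $\Xi''$ is a linear combination of $\Xi$ and $\Xi'$. It is standard Gaussian and independent of $(W,L,\tilde W,\tilde L)$. The first expression in (10) shows that $Z'$ is standard Gaussian and independent of $\tilde L$.

Draw $T'$ from the law of $\tilde T$ given $\tilde L$, using fresh randomness, and put $Y'=T'+Z'$. The pair $(\tilde S,T')$ has the law of $(S,T)$ and is independent of $Z'$. So Lemma 3 applies to $Y'$.

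The output $Y'$ is generated from $(\tilde L,Z')$, and $Z'$ is generated from $(\omega,\tilde L)$. By data processing,

$$I(C,\tilde W;Y'\mid\tilde S)\le I(T;T^\circ\mid S)+I(\omega;Z'\mid\tilde L).$$

Also $h(Y'\mid\tilde S)=h(Z)+I(T;Y\mid S)$. Lemma 3 therefore gives

$$R-I(W_k;C)\le h(Y'\mid K)-h(Z)+I(\omega;Z'\mid\tilde L)-f.\tag{11}$$

*Step 4: comparison with Gaussian densities.* Let $Q=Y'-\beta U$. Define the averaged divergences

$$\Delta=\mathrm{KL}\big(Q\mid K\,\big\|\,\mathcal N(0,\sigma^2I)\big),\qquad
\Gamma=\mathrm{KL}\big(Z'\mid\omega,\tilde L\,\big\|\,\mathcal N(-\omega/v,rI)\big).$$

The reference law in $\Gamma$ is obtained by deleting $\zeta$ from (10). Given also $(\Xi,G)$, the two laws are Gaussians of variance $(v^2-2w)/v^2$ whose means differ by $\zeta/v$. Convexity of divergence gives

$$\Gamma\le\frac{|\zeta|^2}{2(v^2-2w)}\le\frac E{2(v-2)}\le\frac E{26}.\tag{12}$$

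Expanding the Gaussian densities yields

$$h(Y'\mid K)-h(Z)=\tfrac12\log\sigma^2-\tfrac12+\frac{|Q|^2}{2\sigma^2}-\Delta,$$

$$I(\omega;Z'\mid\tilde L)=-\tfrac12\log r+\tfrac12-\frac{|Z'+\omega/v|^2}{2r}+\Gamma.$$

We have $\langle T',U\rangle=\langle\tilde M,U\rangle$ and $\langle Z',U\rangle=-\langle Z',\omega\rangle$. Step 1 then gives

$$|Q|^2=\beta\big(v+c-2a_1+\beta a_2+2\langle Z',\omega\rangle\big).$$

Substitute these identities and (8) into (11). The terms containing $\langle Z',\omega\rangle$ cancel exactly, leaving

$$R-I(W_k;C)\le\tfrac12\log(\beta v)+F+\Gamma-\Delta-f,\tag{13}$$

where

$$F=\frac{\beta a_2-2a_1+(c^2m+2ca_1-a_2)/v}{2rv}
\le\frac{\frac{61}{240}+2+\frac1{12}}{28}\,m\le0.084\,m.\tag{14}$$

*Step 5: using the slack $\Delta$.* We have

$$\tilde M-\omega/v-\beta U=r(\tilde M-U)=r(\nu-\tilde e).$$

Together with (10), this gives

$$Q=r\nu+\sqrt r\,\Xi''+(T'-\tilde M-r\tilde e)+\zeta/v.$$

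The term in parentheses has squared norm $(1+r^2)m\le2m$.

Talagrand's inequality [17] states that every law $\mu$ on $\mathbb R^N$ satisfies

$$\mathsf W_2^2\big(\mu,\mathcal N(0,\sigma^2I)\big)\le2\sigma^2\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,\sigma^2I)\big),$$

where $\mathsf W_2$ is the quadratic Wasserstein distance and both sides are unnormalized. Applied given $K$, it provides $G'\sim\mathcal N(0,\sigma^2I)$, independent of $K$, with $|Q-G'|^2\le2\sigma^2\Delta$.

This couples $\nu+r^{-1/2}\Xi''$ with $G'/r$, whose variance is $\sigma^2/r^2=v+1/r$. Add the same fresh $\mathcal N(0,(v-1/r)I)$ vector to both. The result is an admissible coupling for $\mathcal G_v(\nu\mid C)$, so

$$\sqrt{\frac{\mathcal G_v(\nu\mid C)}v}\le\sqrt{\frac{2\beta\Delta}r}+\frac1r\left(\sqrt{\frac{2m}v}+\frac{\sqrt E}v\right).$$

Use $(a+b)^2\le5a^2+\frac54b^2$, followed by Cauchy–Schwarz. This gives

$$\frac{\mathcal G_v(\nu\mid C)}v\le\frac{10\beta}r\Delta+\frac{15}{4r^2}\Big(\frac mv+\frac E{v^2}\Big)
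\le12\,(\Delta+0.024\,m+0.002\,E).\tag{15}$$

Finally, combine (5), (12), (14) and (15). Since $\frac1{26}+0.002<\frac1{24}$, we obtain

$$F+\Gamma-\Delta-f\le\frac E{24}-0.017\,m-\frac{\mathcal G_v(\nu\mid C)}{12v}.$$

By (9), $E/24\le\eta/12+m/144$, and $1/144<0.017$. Substitution into (13) proves (7). ∎

#### Completing the proof

Let $R^*=\frac12\log(\beta P)=\frac12\log(P+\frac1n)$.

If $\eta=\eta_0$, apply Lemma 6 with the constant context. The first and last terms of (7) vanish, so $R\le R^*$.

If $\eta=\eta_1$, sum (7) over the contexts $C_2,\dots,C_n$. By Lemma 5, the last terms have a nonpositive sum. Using (6) and $\prod_{k=2}^n(1-1/k)=1/n$, we get

$$(n-1)R\le\tfrac12\log(1+nP)-R+(n-1)R^*-\tfrac12\log n=nR^*-R.$$

Again $R\le R^*$. ∎

### A.3 Proof of Theorem 2

Put

$$\delta=\tfrac12\log(1+P)-R,\qquad \varepsilon=\frac P{4+P},\qquad \gamma=\frac\varepsilon{(1+P)^2}.$$

Let $Z_1\sim\mathcal N(0,(1-\varepsilon)I)$ be independent of $W$. In this proof, set

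$$L=(S,T+Z_1),\qquad \xi_i=X_i-PZ_1.$$

Observe $O_i(t)=t\xi_i+B_i(t)$ for $0\le t\le\gamma$, where the $B_i$ are fresh independent standard Brownian motions. Let $\hat\xi_i(t)$ be the conditional mean of $\xi_i$ given $L$ and $O_i$ up to time $t$.

We use two standard filtering facts, both valid for square-integrable signals. First, Duncan's theorem [19] gives

$$J:=I(\xi_i;O_i\mid L)=\frac12\int_0^\gamma|\xi_i-\hat\xi_i(t)|^2\,dt.$$

By symmetry, $J$ does not depend on $i$. Second, the innovation process $O_i(t)-\int_0^t\hat\xi_i(s)\,ds$ is a standard Brownian motion independent of $L$ [20].

Let $Z'$ be the final value of this process multiplied by $-\gamma^{-1/2}$. Then $Z'$ is standard Gaussian and independent of $L$. Moreover,

$$\sqrt\gamma\,\langle\xi_i,Z'\rangle=-2J,\qquad I(W,Z_1;Z'\mid L)\le J.$$

*Step 1: $J\le\delta$.* Put $Z''=Z_1+\sqrt\varepsilon Z'$ and $Y'=T+Z''$. The pair $(S,Y')$ has the law of $(S,Y)$. Comparing $X_i+Z''$ with $\mathcal N(0,(1+P)I)$ gives

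$$h(Y'\mid W_{-i})\le h(Z)+\tfrac12\log(1+P)+\frac{\sqrt\varepsilon\,\langle X_i+Z_1,Z'\rangle}{1+P}.$$

Given $W$, the divergence of $(Z_1,Z')$ from a pair of independent Gaussians is $I(W,Z_1;Z'\mid L)\le J$. By data processing, the divergence of $Z''$ from $\mathcal N(0,I)$ given $W$ is also at most $J$. Hence

$$h(Y'\mid W)\ge h(Z)+\sqrt\varepsilon\,\langle Z_1,Z'\rangle-J.$$

Lemma 3 with a constant context now gives

$$R\le\tfrac12\log(1+P)+\sqrt\gamma\,\langle\xi_i,Z'\rangle+J=\tfrac12\log(1+P)-J.$$

*Step 2: a small $J$ reveals every signal.* Let $L^+=(L,O_1,\dots,O_n)$. The integrand defining $J$ is nonincreasing. So each $\xi_i$ can be estimated from $L^+$ with squared error at most $2\delta/\gamma$. Furthermore,

$$X_i=\xi_i-\frac P{1+nP}\sum_j\xi_j+\frac P{1+nP}(T+Z_1).$$

The linear map applied to $(\xi_1,\dots,\xi_n)$ here has operator norm at most 1. By symmetry, each $X_i$ can also be estimated from $L^+$ with squared error at most $2\delta/\gamma$.

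Apply (4) with the contexts $(L^+,W_{k+1},\dots,W_n)$, and sum over $k=2,\dots,n$. This yields

$$(n-1)\Big(R-\frac\delta\gamma\Big)\le I(W_{-1};L^+)\le A+I(T;T+Z_1\mid S)+nJ.$$

Since $I(S;T+Z_1)\ge I(S;Y)$, the right side is at most

$$\frac12\log\Big(1+\frac{nP}{1-\varepsilon}\Big)-R+n\delta.$$

Rearrange, using $1/(1-\varepsilon)=1+P/4$. We obtain

$$\Big(2+\frac1\gamma\Big)\delta\ge\frac12\log(1+P)-\frac1{2n}\log\big(1+nP(1+P/4)\big).$$

The right side increases with $n$. At $n=2$, it equals

$$-\frac14\log\Big(1-\frac{P^2}{2(1+P)^2}\Big)\ge\frac{P^2}{8(1+P)^2}.$$

The theorem follows because $2+1/\gamma\le4(1+P)^3/P$. ∎

### A.4 Proof of Corollary 1

Let $S$ be the group sum. It is uniform and independent of $(W_{-i},\Omega)$ for each $i$. If the error probability is $p$, Fano's inequality gives

$$NR\ge(1-p)\log|\mathbb G|-\log2.$$

Theorems 1 and 2 give the two upper bounds.

For achievability, Nazer and Gastpar [7] show that sums of vectors over a sufficiently large prime field can be decoded reliably at every positive rate below

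$$-\frac12\log\Big(n-\frac{n^2P}{1+nP}\Big)=\frac12\log\Big(P+\frac1n\Big).$$

This is their computation rate with all channel gains and coefficients equal to 1. ∎

### A.5 Proof of Lemma 2

We implement the construction of [4, 12] with a random linear hash. Let $\alpha=nP/(1+nP)$, so that $\alpha/P=(P+\frac1n)^{-1}$. Choose $\varepsilon>0$ such that $P'=Pe^{-6\varepsilon}$ satisfies $\alpha/P'<\kappa$. Define $\lambda>0$ by

$$(\lambda n\rho)^2=d(P'-\alpha).$$

Let $\mathcal B$ be the set of points of the grid $d^{-1}\mathbb Z^d$ with squared norm at most $dP$. By volume comparison, any ball of squared radius $dPe^{-4\varepsilon}$ contains at most $|\mathcal B|e^{-2\varepsilon d+o(d)}$ grid points.

Choose a prime $q\in[d^2,2d^2]$ and an integer $j$ with $q^j=|\mathcal B|e^{-\varepsilon d+o(d)}$. For a shared uniform matrix $H\in\mathbb F_q^{j\times d}$, define

$$\phi(z)=H(d\cdot z)\bmod q$$

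on grid points $z$. This map is additive. For large $d$, two distinct grid points at distance $O(\sqrt d)$ collide with probability $q^{-j}$.

*Encoding.* Draw shared independent uniform $c_1,\dots,c_n\in\mathbb F_q^j$. Node $i$ rounds $\lambda\mathbf x_i$ to a nearest grid point $z_i$. It transmits a uniform element $X_i$ of

$$\{x\in\mathcal B:\ \phi(x)=\phi(z_i)+c_i\},$$

or zero if this set is empty. The power constraint always holds.

For $X$ uniform on $\mathcal B$, the leftover hash lemma [21] bounds the total variation distance of $(H,\phi(X))$ from uniform by $\frac12\sqrt{q^j/|\mathcal B|}=o(1)$. Up to $o(1)$ in total variation, we may therefore assume that the $X_i$ are uniform on $\mathcal B$, independent of each other and of $H$, and that $c_i=\phi(X_i-z_i)$.

*Decoding.* The server knows the hash $\sum_ic_i$ of the grid point $t=T-\sum_iz_i$. It forms $y=\alpha Y-\lambda n\mathbf b$. Up to a rounding error of norm $o(1)$,

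$$y-t=\lambda n(\bar{\mathbf x}-\mathbf b)+V,\qquad V=\alpha Z-(1-\alpha)T.$$

Each $X_i$ is centered and has squared norm at most $dP$. By the symmetries of $\mathcal B$, its covariance is at most $PI$. Chebyshev's inequality shows that, with probability $1-o(1)$,

$$\|V\|^2\le d(\alpha+o(1)),\qquad \lambda n(\bar{\mathbf x}-\mathbf b)^{\mathsf T}V=o(d).$$

On this event, $t$ lies in the ball of squared radius $dPe^{-4\varepsilon}$ around $y$.

The pair $(y,t)$ is independent of $H$. The probability that another grid point in this ball has the same hash is therefore at most $e^{-\varepsilon d+o(d)}$. The server thus recovers $t$ and outputs

$$\hat{\mathbf x}=\mathbf b+\Big(1-\frac\alpha{P'}\Big)\frac{y-t}{\lambda n}.$$

Its squared error, divided by $\rho^2$, is at most

$$\Big(\frac\alpha{P'}\Big)^2+\Big(1-\frac\alpha{P'}\Big)^2\frac\alpha{P'-\alpha}+o(1)=\frac\alpha{P'}+o(1)<\kappa.\qquad∎$$

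### A.6 Proof of Theorems 3 and 4

*Lower bound in Theorem 3.* Take $S=\bar{\mathbf x}\sim\mathcal N(0,I_d/n)$. Then $I(S;W_{-i}\mid\Omega)=\frac d2\log n$. Write $D=\frac1d\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2$. The Gaussian rate-distortion bound and Theorem 1 give

$$\frac d2\log\frac1{nD}\le I(S;Y\mid\Omega)\le\frac d2\log n+\frac N2\log\Big(P+\frac1n\Big).$$

This is the claimed inequality.

*Upper bound in Theorem 4.* Apply Lemma 2 $\ell$ times with fresh randomness, using each output as the next prediction. Project the final output onto the ball of radius $\rho$ around the original $\mathbf b$. Projection does not increase the error, and it limits the contribution of failures to $o(\rho^2)$. Hence $\limsup_d\mathcal E(d,\ell d)\le\kappa^\ell$. Let $\kappa$ decrease to $(P+\frac1n)^{-1}$.

*The remaining two bounds.* For Gaussian data, first spend $d$ channel uses on the uncoded signals $\sqrt P\,\mathbf x_i$. Let $\mathbf b$ be the resulting conditional mean of $\bar{\mathbf x}$. Then

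$$\bar{\mathbf x}-\mathbf b\sim\mathcal N(0,D_1I_d),\qquad D_1=\frac1{n^2}\Big(P+\frac1n\Big)^{-1}.$$

Fix $\varepsilon>0$ and put $\rho^2=(1+\varepsilon)dD_1$. Now run any prediction-based scheme with $N$ channel uses and relative error $\mathcal E$, and project its output onto the ball of radius $\rho$ around $\mathbf b$.

The condition $\|\bar{\mathbf x}-\mathbf b\|\le\rho$ fails with probability $o(1)$. The error is always at most $\|\bar{\mathbf x}-\mathbf b\|+\rho$, whose fourth moment is $O(d^2)$. The combined scheme therefore uses $N+d$ channel uses and has per-coordinate MSE at most

$$(1+\varepsilon)D_1\mathcal E+o(1).\tag{16}$$

Taking $N=(\ell-1)d$ and using the upper bound in Theorem 4 proves attainability in Theorem 3, as $\varepsilon\to0$. For $\ell=1$, the uncoded step alone suffices.

Finally, the lower bound in Theorem 3 shows that (16) is at least $D_1(P+\frac1n)^{-N/d}$ for every scheme. Take $N=\lfloor\ell d\rfloor$, let $d\to\infty$, and then let $\varepsilon\to0$. This proves the lower bound in Theorem 4. ∎
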